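# Robust Rejection via Density Ratios: A Huber–Strassen Theorem for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow's rule, and the density-ratio rejectors that reproduce it, are optimal when the data distribution is known. We find the optimal rejector when the distribution is only known to be dominated by a 2-alternating capacity. This covers adversarial inputs, corrupted labels, and total variation and Lévy–Prokhorov balls. For any number of classes, there is one least favourable distribution and one density ratio whose thresholds are exactly minimax at every rejection cost $c\le 1/2$. With two classes this gives the Huber–Strassen theorem, which fails for ordinary multiclass classification. Conversely, among finite label-symmetric losses on at least three classes, positive combinations of these rejection losses are essentially the only ones for which randomization never helps against an adversary. On an adversarially perturbed sample, one parametric maximum flow gives all the minimax rejectors. At any cost strictly between $1/2$ and $1$, finding the best deterministic rejector is NP-hard.

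## 1 Introduction

A classifier with a reject option may decline to predict, at a cost $c$. When the class probabilities are known, Chow's rule [5] says when it should do so. Rejection is most useful, however, when those probabilities cannot be trusted: labels may be corrupted, inputs may be perturbed, and the distribution is seen only through a sample.

Soen, Husain, Schulz and Nguyen [24] recast rejection as thresholding a *density ratio* between an idealized distribution and the data distribution, an approach since extended to deferral [25]. One ratio then serves all rejection costs. They recover Chow's rule for a known distribution, relate their construction to Distributionally Robust Optimization (DRO), and identify reliance on an estimated posterior as a limitation. This raises a basic question. *When the distribution is uncertain, is thresholding a single density ratio still optimal?*

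For two classes, robust testing gives an answer. Huber and Strassen [17] showed that 2-alternating capacities admit a least favourable pair whose likelihood ratio is minimax at every threshold. Related results underlie binary adversarial classification [3, 9, 21].

With three or more classes this theory breaks down. Least favourable distributions depend on the loss [4, 8], and procedures assembled from pairwise tests are near-optimal rather than exactly minimax [15]. Adversarial classification becomes a multimarginal transport problem [12, 13], and optimal classifiers may have to randomize [6, 14].

In this work, we show that a reject option restores the binary theory for any number of classes. Our contributions are as follows.

- We prove a robust Chow's rule: one distribution is least favourable, and one density ratio is minimax, for all $c\le1/2$ (Theorem 3.1). The same ratio suffices after the ambiguity set is enlarged by a $\varphi$-divergence ball (Theorem 3.3).
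- We classify the finite label-symmetric multiclass losses that always have a deterministic minimax rule. Their Bayes risks are exactly the positive combinations of rejection risks with $c\le 1/2$, up to an additive constant (Theorem 4.1).
- We show that the minimax rejector can be learned without a model of the posterior, and that it can be added post hoc to a robustly optimal classifier at no loss. We also show that $c=1/2$ is the boundary of tractability (Section 5).

All proofs are in the Supplementary Material.

## 2 Preliminaries

**Notation.** The input space $\mathcal X$ is Polish, the labels are $\mathcal Y=\{1,\dots,N\}$ with $N\ge2$, and $\mathcal Z=\mathcal X\times\mathcal Y$. All sets and functions are Borel. We write $\mathbf e_j$ for a standard basis vector, $[z]_+=\max\{z,0\}$, and $|u|=\sum_y u_y$. Let $\mathcal U=\{u\in\mathbb R^N_{\ge0}:|u|\le1\}$.

**Learning with Rejection.** A *rule* is a map $f:\mathcal X\to\mathcal U$. It predicts $y$ with probability $f_y(x)$ and rejects with probability $1-|f(x)|$. It is *deterministic* if its values lie in $\{0,\mathbf e_1,\dots,\mathbf e_N\}$. Its loss and risk are

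$$\ell_c(u,y)=|u|-u_y+c(1-|u|),\qquad R_c(f,Q)=\mathbb E_Q\,\ell_c(f(X),Y).$$

Given a posterior $\eta$, *Chow's rule* predicts a most probable label if $1-\max_y\eta_y(x)<c$ and rejects otherwise. If $\eta$ is the posterior of $Q$, this rule attains the Bayes risk

$$H_c(Q)=\mathbb E_Q\min\{c,\,1-\max_y\eta_y(X)\}.$$

The range $c\le1/2$ is the usual one in the rejection literature [22, 24].

**Idealized Distributions.** Let a classifier have conditional error $L(x)$ under $Q$. The idealized density ratio of [24] minimizes $\mathbb E_Q[\rho L+\lambda\varphi(\rho)]$ over $\rho\ge0$ with $\mathbb E_Q\rho=1$. The associated rejector rejects when $\rho(x)\le\tau$. For the KL-divergence, $\rho=e^{-L/\lambda}/Z$ with a normalizer $Z$ [24, Corollary 4.1].

**Distributionally Robust Optimization.** For a set $\mathcal P$ of distributions on $\mathcal Z$, write

$$v(A)=\sup_{Q\in\mathcal P}Q(A),\qquad \bar R_c(f)=\sup_{Q\in\mathcal P}R_c(f,Q),\qquad \bar R_c^\star=\inf_f\bar R_c(f).$$

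A rule attaining $\bar R^\star_c$ is *minimax*. A maximizer of $H_c$ over $\mathcal P$ is *least favourable* at cost $c$.

**Definition 2.1.** A nonempty, convex, weakly compact set $\mathcal P$ is a *Choquet set* if, for every bounded $g\ge0$,

$$\sup_{Q\in\mathcal P}\mathbb E_Q\,g=\int_0^\infty v(g>z)\,dz. \tag{1}$$

The sets $\{Q:Q\le v\}$ given by 2-alternating capacities have this property [17, Section 2]. On a compact input space, standard examples [17, 21] include:

- contamination, total variation and Lévy–Prokhorov balls;
- the distributions obtained by moving each input a distance at most $\varepsilon$;
- the distributions obtained by letting an adversary relabel each example with a given probability.

A simple case will recur. Take weights $\omega_i>0$ summing to one, labels $y_i$, and nonempty compact sets $B_i\subseteq\mathcal X$, for $i=1,\dots,n$. The *perturbation set* consists of all $\sum_i\omega_i\,\mu_i\otimes\delta_{y_i}$ with $\mu_i$ a distribution on $B_i$. Both sides of (1) equal $\sum_i\omega_i\sup_{x\in B_i}g(x,y_i)$, so this is a Choquet set. Here $\bar R_c$ is an adversarial risk with rejection, of the kind considered in [18].

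## 3 Rejection via Least Favourable Distributions

**Theorem 3.1 (Robust Chow's Rule).** *Let $\mathcal P$ be a Choquet set. There are $Q^\star\in\mathcal P$ and a version $\eta^\star$ of its posterior whose Chow rules $f_c^\star$ satisfy*

$$R_c(f_c^\star,Q)\ \le\ R_c(f_c^\star,Q^\star)\ \le\ R_c(f,Q^\star)$$

*for every $c\in(0,1/2]$, every $Q\in\mathcal P$ and every rule $f$.*

*Moreover, for each such $c$, the distribution $Q^\star$ maximizes over $\mathcal P$ both the probability that $f_c^\star$ outputs a wrong label and the probability that it fails to output the right one.*

Neither $Q^\star$ nor $\eta^\star$ depends on $c$. The choice of version matters, since members of $\mathcal P$ can put mass where $Q^\star$ has none.

Let $h^\star(x)$ be a most probable label under $\eta^\star(x)$, and let $L^\star=1-\max_y\eta^\star_y$. The rule $f^\star_c$ rejects exactly when $L^\star\ge c$, which answers the question of Section 1.

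**Corollary 3.2.** *Fix $\lambda>0$, and let $\rho^\star=e^{-L^\star/\lambda}/Z$ be the KL idealized density ratio of $h^\star$ under $Q^\star$. For every $c\in(0,1/2]$, the rule that rejects when $\rho^\star\le e^{-c/\lambda}/Z$ and otherwise predicts $h^\star$ is minimax over $\mathcal P$.*

The idea of the proof is to let a rule output any *set* of labels. It pays $c$ for omitting the true label and $1-c$ for including at least one false label. With the two payments maximized separately over $\mathcal P$, this is a submodular problem on $\mathcal Z$, so it has nested solutions. When $c\le1/2$, replacing every output of two or more labels by a rejection does not increase the objective. The relaxation is therefore exact. A minimax argument for the density-ratio objective then gives one $Q^\star$ for all costs.

The construction of nested minimizers follows [17, Section 3]. Relaxing the disjointness of decision regions also appears in non-robust selective classification [11].

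**Connections to Robust Testing.** Take $N=2$, equal class weights, and a separate Choquet set for each class-conditional distribution. As $c$ varies, the two boundaries of the rejection region pass through all thresholds of the likelihood ratio. The last assertion of Theorem 3.1 becomes the stochastic dominance conclusion of Huber and Strassen. They also show that, already for two classes, the capacity assumption is in a suitable sense necessary.

**Connections to $\varphi$-Divergence DRO.** Divergence balls are generally not Choquet sets, but the same ratio handles them. Let $\varphi:[0,\infty)\to\mathbb R$ be continuous and convex, with $\varphi(1)=0$ and $\varphi(r)/r\to\infty$. This includes the KL and $\alpha>1$ divergences used in [24]. For $\varepsilon>0$, let

$$\mathcal B(P)=\{Q\ll P:\ \mathbb E_P\,\varphi(dQ/dP)\le\varepsilon\}.$$

**Theorem 3.3.** *Let $\mathcal P$ be a Choquet set and $c\in(0,1/2]$. Some minimax rule for $\bigcup_{P\in\mathcal P}\mathcal B(P)$ predicts $h^\star(x)$ with a probability that is a nondecreasing function of $\rho^\star(x)$, and otherwise rejects. The minimax risk equals that of the single ball $\mathcal B(Q^\star)$.*

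Only the nondecreasing function depends on $c$, $\varphi$ and $\varepsilon$. This parallels the observation of [16] that a divergence ball does not change the optimal classifier when rejection is not allowed.

## 4 Characterizing Rejection

Theorem 3.1 implies that randomization is never needed for rejection at $c\le1/2$. Prior work asks for which *distributions* randomization helps under the zero-one loss [14]. We determine for which *losses* it never helps.

A finite loss is a finite nonempty set $\mathcal A\subset\mathbb R^N$, where $a_y$ is the loss of action $a$ on label $y$. It is *label-symmetric* if $\mathcal A$ is invariant under coordinate permutations. A rule is a map $w:\mathcal X\to\operatorname{conv}\mathcal A$, with risk $\mathbb E_Q\,w_Y(X)$. It is deterministic if it takes values in $\mathcal A$. For a probability vector $p$, the Bayes risk is $H(p)=\min_{a\in\mathcal A}p\cdot a$.

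**Theorem 4.1.** *Let $N\ge3$, and let $\mathcal A$ be a finite label-symmetric loss. The following are equivalent.*

1. *Every Choquet set has a deterministic minimax rule.*
2. *Every perturbation set on a finite input space has a deterministic minimax rule.*
3. *For some $b\in\mathbb R$, $r\ge0$, $\beta_k>0$ and $c_k\in(0,1/2]$,*

$$H(p)=b+\sum_{k=1}^r\beta_k\min\{c_k,\,1-\max_yp_y\}. \tag{2}$$

The hypotheses mention no reject action. Both rejection and the bound $1/2$ follow from symmetry and determinism.

The function (2) is constant on $\{\max_y p_y\le1/2\}$. This excludes the zero-one loss, the top-$k$ losses with $k<N$, and rejection at any $c>1/2$. The shared least favourable distribution is also lost immediately above $1/2$.

**Proposition 4.2.** *Let $N\ge3$, $1/2<c<2/3$ and $c'>c$. There is a perturbation set on three inputs for which no distribution is least favourable at both $c$ and $c'$.*

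## 5 Learning Robust Rejectors

Throughout this section, $\mathcal P$ is a Choquet set.

### 5.1 Density-Ratio Objective

Take the objective of [24] with the $\chi^2$ penalty $(1-\rho)^2/4$, and drop its normalization constraint. For $\rho\in[0,1]$ and a distribution $\pi$ over predicted labels, the substitution $u=\rho\pi$ gives the convex loss

$$\Lambda(u,y)=|u|-u_y+\tfrac14(1-|u|)^2.$$

For $u:\mathcal X\to\mathcal U$, write $\bar\Lambda(u)=\sup_{Q\in\mathcal P}\mathbb E_Q\Lambda(u(X),Y)$. Decode $u$ pointwise by

$$j=\arg\max_yu_y,\qquad s=[2u_j-|u|]_+, \tag{3}$$

breaking ties by the smallest label. Let $f^u_c$ predict $j(x)$ if $s(x)>1-2c$ and reject otherwise.

**Theorem 5.1.** *The function $u^\star=[1-2L^\star]_+\mathbf e_{h^\star}$ minimizes $\bar\Lambda$. For every $u:\mathcal X\to\mathcal U$,*

$$2\int_0^{1/2}\big(\bar R_c(f_c^u)-\bar R_c^\star\big)\,dc\ \le\ \bar\Lambda(u)-\bar\Lambda(u^\star).$$

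Robust training of this one loss therefore controls the excess worst-case risk, averaged over costs, with no dependence on $N$ or $\mathcal P$.

### 5.2 Post-hoc Rejection

The adversary couples different inputs, so a robust classifier trained without rejection might seem a poor starting point. In fact nothing is lost. For $h:\mathcal X\to\mathcal Y$, define its excess worst-case error over deterministic classifiers by

$$\Delta(h)=v(Y\ne h(X))-\inf_{h'}v(Y\ne h'(X)).$$

**Theorem 5.2.** *For every classifier $h$, there is a score $L_h$ such that, for all $c\in(0,1/2]$, predicting $h$ on $\{L_h<c\}$ and rejecting elsewhere has worst-case risk at most $\bar R_c^\star+c\,\Delta(h)$.*

### 5.3 Practical Rejection

The *conflict graph* of a perturbation set joins $i$ and $k$ when $y_i\ne y_k$ and $B_i\cap B_k\ne\emptyset$ [6]. Let $\mathcal N(C)$ be the set of vertices with a neighbour in $C$, and define

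$$\Psi_c(C)=c\,\omega(C^{\mathsf c})+(1-c)\,\omega(\mathcal N(C)).$$

**Theorem 5.3.** *Consider a perturbation set with rational weights.*

1. *For $c\in(0,1/2]$, we have $\bar R_c^\star=\min_C\Psi_c(C)$. The smallest minimizers $C_c$ are independent sets and increase with $c$. Predicting $y_i$ on $B_i$ for $i\in C_c$, and rejecting elsewhere, is minimax. Given the conflict graph, one parametric maximum flow computes all the $C_c$ in polynomial time.*
2. *For every fixed rational $c\in(1/2,1)$, minimizing $\bar R_c$ over deterministic rules is NP-hard. This holds even when $N=3$ and the $B_i$ are $\ell_\infty$ balls of equal radius, with the dimension part of the input.*

Only pairwise conflicts matter, whereas the multiclass problem without rejection involves conflicts among up to $N$ examples [6, 13]. The second part gives a precise robust counterpart to the suspicion in [22] that costs above $1/2$ are fundamentally harder. At $c=1/2$, the graph problem is the weighted critical independent set problem [1], and Theorem 5.2 is related to Nemhauser–Trotter persistence [19].

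Finally, we pass from a sample to the population. Let $\mathcal X$ be a compact metric space. For $\varepsilon\ge0$, let $\mathcal P_\varepsilon$ consist of the distributions obtained from $P$ by moving inputs at most $\varepsilon$, and write $\bar R_{c,\varepsilon}$ for its worst-case risk. Apply Theorem 5.3(1) to $n$ independent samples from $P$, with equal weights and closed balls of radius $\varepsilon+\delta$. Call the resulting rules $\hat f_c$ and the optimal values $\hat R_c$.

**Corollary 5.4.** *Suppose $\mathcal X$ has a partition into $M$ cells of diameter at most $\delta$, and put*

$$\gamma=\sqrt{MN/(4n)}+\sqrt{\log(1/\zeta)/(2n)}.$$

*With probability at least $1-\zeta$, simultaneously for all $c\in(0,1/2]$,*

$$\bar R_{c,\varepsilon}(\hat f_c)\ \le\ \hat R_c+\gamma\ \le\ \bar R^\star_{c,\varepsilon+2\delta}+2\gamma.$$

*Furthermore, $\bar R^\star_{c,\varepsilon+2\delta}\to\bar R^\star_{c,\varepsilon}$ uniformly in $c$ as $\delta\downarrow0$.*

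Letting $\delta\to0$ slowly gives consistency for every $P$, together with a computable upper bound on the whole risk curve.

## 6 Limitations and Conclusions

Thresholding one density ratio remains exactly optimal under a broad class of distributional uncertainty, provided that the ratio is built from a least favourable distribution. Among finite symmetric multiclass problems, rejection at cost at most $1/2$ is essentially the only one that always has a deterministic robust solution.

The results concern unrestricted measurable rules, and the sample bound can be exponential in the input dimension. For $N\ge3$, we do not claim that $Q^\star$ remains least favourable when classes are reweighted or when one decision uses several independent observations. Wasserstein balls of finite order and kernel discrepancy balls are not covered. We report no experiments.

---

# Supplementary Material

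## A Proofs of Theorems 3.1 and 5.1

As a supremum of measures, $v$ is monotone and continuous along increasing unions. Applying (1) to $1_A+1_B$ shows that it is submodular:

$$v(A\cup B)+v(A\cap B)\le v(A)+v(B).$$

For $S\subseteq\mathcal Z$, define

$$\sigma S=\{(x,y):(x,j)\in S\text{ for some }j\ne y\},$$

$$F_c(S)=c\,v(S^{\mathsf c})+(1-c)\,v(\sigma S),\qquad m(c)=\inf_SF_c(S).$$

Both $F_c(S)$ and $m(c)$ are 1-Lipschitz in $c$.

Call $S$ *single-valued* if it contains at most one label above each $x$. Such sets correspond to deterministic rules. The loss of that rule is $c1_{S^{\mathsf c}}+(1-c)1_{\sigma S}$, and $\sigma S\subseteq S^{\mathsf c}$. By (1), its worst-case risk is $F_c(S)$ for every $c\in(0,1)$.

**Lemma A.1.** *Let $c\in(0,1/2]$.*

1. *$F_c$ is submodular.*
2. *If $S_n\uparrow S$ or $S_n\downarrow S$, then $F_c(S)\le\liminf_n F_c(S_n)$.*
3. *The set $S^\circ=S\setminus\sigma S$ is single-valued, and $F_c(S^\circ)\le F_c(S)$.*

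*Proof.* For the first part, $S\mapsto v(S^{\mathsf c})$ is submodular. So is $S\mapsto v(\sigma S)$, because $\sigma(S\cup T)=\sigma S\cup\sigma T$ and $\sigma(S\cap T)\subseteq\sigma S\cap\sigma T$.

For the second part, if $S_n\uparrow S$, then $\sigma S_n\uparrow\sigma S$ and $S^{\mathsf c}\subseteq S_n^{\mathsf c}$. If $S_n\downarrow S$, then $S_n^{\mathsf c}\uparrow S^{\mathsf c}$ and $\sigma S\subseteq\sigma S_n$. In each case, one term of $F_c$ converges and the other is bounded by monotonicity.

For the third part, $S^\circ$ keeps exactly the singleton fibres of $S$. Hence $(S^\circ)^{\mathsf c}=S^{\mathsf c}\cup\sigma S$ and $\sigma S^\circ\subseteq S^{\mathsf c}\cap\sigma S$. Write

$$F_c(S)=c\,[v(S^{\mathsf c})+v(\sigma S)]+(1-2c)\,v(\sigma S). \tag{4}$$

Replacing $S$ by $S^\circ$ does not increase the bracket, by submodularity. It does not increase the last term, since $c\le1/2$. ∎

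**Lemma A.2.** *There are $h:\mathcal X\to\mathcal Y$ and $L:\mathcal X\to[0,1/2]$ such that $S_c=\{(x,h(x)):L(x)<c\}$ minimizes $F_c$ for every $c\in(0,1/2]$.*

*Proof.* We first show that minimizers exist. By submodularity, the excess $F_c-m(c)$ is subadditive under unions. Choose $A_n$ with excess at most $2^{-n}$. By Lemma A.1(2), the set $\bigcup_{i\ge n}A_i$ has excess at most $2^{1-n}$, and the decreasing limit of these sets has excess zero.

Next, put $t=c/(1-c)$ and $G_t(S)=F_c(S)/(1-c)=v(\sigma S)+t\,v(S^{\mathsf c})$. For $t\le t'$,

$$G_t(S\cap T)+G_{t'}(S\cup T)\le G_t(S)+G_t(T)+(t'-t)\,v((S\cup T)^{\mathsf c})\le G_t(S)+G_{t'}(T). \tag{5}$$

Thus, if $S$ is a minimizer at cost $c$ and $T$ is a minimizer at a cost $c'\ge c$, then $S\cap T$ is a minimizer at $c$.

Choose a minimizer $T_q$ for each rational $q\in(0,1/2]$. By Lemma A.1(3), we may take $T_{1/2}$ single-valued, so it lies in the graph of a classifier $h$. By (5) and Lemma A.1(2), the set $T'_q=\bigcap_{q'\ge q}T_{q'}$ minimizes $F_q$. These sets increase with $q$ and lie in $T_{1/2}$.

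Let $L(x)=\inf\{q:(x,h(x))\in T'_q\}$, with value $1/2$ if there is no such $q$. Then $S_c=\bigcup_{q<c}T'_q$, and

$$F_c(S_c)\le\liminf_{q\uparrow c}F_c(T'_q)\le\liminf_{q\uparrow c}\,(m(q)+c-q)=m(c).\qquad∎$$

**Lemma A.3.** *Let $u\in\mathcal U$, with $j,s$ as in (3). For every $y$ and $c\in(0,1/2]$, we have $\Lambda(s\mathbf e_j,y)\le\Lambda(u,y)$ and $\ell_c(s\mathbf e_j,y)\le\ell_c(u,y)$.*

*Proof.* Both losses have the form $|u|-u_y+\psi(|u|)$, where $\psi$ is $\frac12$-Lipschitz on $[0,1]$. Since $s\le|u|$, it suffices to show

$$s\,1_{y\ne j}+\tfrac12(|u|-s)\le|u|-u_y.$$

If $s=0$, this holds because every $u_y\le|u|/2$. If $s>0$, it is an equality for $y=j$. For $y\ne j$, it reads $u_j\le|u|-u_y$. ∎

**Lemma A.4.** *For every $u:\mathcal X\to\mathcal U$, we have $\bar\Lambda(u)\ge2\int_0^{1/2}\bar R_c(f_c^u)\,dc$. Equality holds if each $u(x)$ has at most one nonzero coordinate.*

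*Proof.* By Lemma A.3, it suffices to prove equality for $u=s\mathbf e_j$. In this case, $\Lambda=(1-s)^2/4$ when $y=j$ and $\Lambda=(1+s)^2/4$ otherwise. Let $T_c=\{(x,j(x)):s(x)>1-2c\}$. For $0<c<1/2$,

$$\{\Lambda\ge c^2\}=T_c^{\mathsf c},\qquad \{\Lambda>(1-c)^2\}=\sigma T_c.$$

Strict and weak inequalities give the same integral in (1). Split that integral at $z=1/4$, and substitute $z=c^2$ and $z=(1-c)^2$ in the two parts. The result is $\bar\Lambda(u)=2\int_0^{1/2}F_c(T_c)\,dc$. ∎

*Proof of Theorem 3.1.* Let $\mathcal C$ be the convex set of continuous maps $\mathcal X\to\mathcal U$. The function $\mathbb E_Q\Lambda(u(X),Y)$ is convex in $u\in\mathcal C$. It is affine and continuous in $Q$ on the compact convex set $\mathcal P$. Under these hypotheses, Fan's minimax theorem [7] gives $Q^\star\in\mathcal P$ with

$$\inf_{u\in\mathcal C}\mathbb E_{Q^\star}\Lambda(u(X),Y)=\inf_{u\in\mathcal C}\bar\Lambda(u)\ \ge\ 2\int_0^{1/2}m(c)\,dc. \tag{6}$$

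The inequality is Lemma A.4.

Continuous maps into $\mathcal U$ are $L^1(Q^\star)$-dense among measurable ones, and $\Lambda$ is Lipschitz. The left infimum is therefore unchanged if it is taken over measurable $u$.

Let $\eta$ be a posterior of $Q^\star$, and take $u=[2\max_y\eta_y-1]_+\mathbf e_{\arg\max\eta}$. The rules $f^u_c$ are the Chow rules of $\eta$. Lemma A.4, applied to the Choquet set $\{Q^\star\}$, turns (6) into

$$\int_0^{1/2}H_c(Q^\star)\,dc\ge\int_0^{1/2}m(c)\,dc.$$

On the other hand, the sets of Lemma A.2 satisfy

$$H_c(Q^\star)\le c\,Q^\star(S_c^{\mathsf c})+(1-c)\,Q^\star(\sigma S_c)\le F_c(S_c)=m(c). \tag{7}$$

Both ends of (7) are continuous in $c$. Equality therefore holds throughout (7) for every $c\in(0,1/2]$. So the rule given by $S_c$ forms a saddle point with $Q^\star$, and

$$\bar R^\star_c=m(c)=H_c(Q^\star),\qquad Q^\star(S_c^{\mathsf c})=v(S_c^{\mathsf c}),\qquad Q^\star(\sigma S_c)=v(\sigma S_c). \tag{8}$$

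It remains to choose the posterior. Outside one $Q^\star$-null set of inputs, the rule given by $S_c$ takes a Bayes action for every rational $c\in(0,1/2]$. At those inputs:

- if $L(x)<c$, then $h(x)$ is most probable and $1-\max_y\eta_y(x)\le c$;
- if $L(x)\ge c$, then $1-\max_y\eta_y(x)\ge c$.

Hence $L=\min\{1/2,1-\max_y\eta_y\}$ there, and we keep $\eta^\star=\eta$. On the null set, let $\eta^\star(x)$ put mass $1-L(x)$ on $h(x)$ and mass $L(x)$ on the smallest other label. The Chow rule of $\eta^\star$ now agrees everywhere with the rule given by $S_c$, for every $c\in(0,1/2]$. ∎

*Proof of Theorem 5.1.* We have $f_c^{u^\star}=f^\star_c$. The equality case of Lemma A.4 gives $\bar\Lambda(u^\star)=2\int_0^{1/2}\bar R_c^\star\,dc$. Subtracting this from the inequality in that lemma gives the bound. Its left side is nonnegative, so $u^\star$ is a minimizer. ∎

## B Proof of Theorem 3.3

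Let $\varphi^*(z)=\sup_{r\ge0}(rz-\varphi(r))$. We use the standard duality formula [2, 23]: for bounded $g$,

$$\sup_{Q\in\mathcal B(P)}\mathbb E_Qg=\inf_{\lambda>0,\ b\in\mathbb R}\mathbb E_P\,G_{\lambda,b}(g),\qquad G_{\lambda,b}(z)=\lambda\varepsilon+b+\lambda\varphi^*\!\Big(\frac{z-b}{\lambda}\Big). \tag{9}$$

Each $G_{\lambda,b}$ is finite, convex and nondecreasing.

Write $K_P(f)=\sup_{Q\in\mathcal B(P)}R_c(f,Q)$. Call $a:[0,1]\to[0,1]$ *admissible* if it is nonincreasing and $a(1/2)=0$. Put $f^a=a(L^\star)\mathbf e_{h^\star}$. Its acceptance probability is a nondecreasing function of $\rho^\star$.

**Step 1: some $f^a$ minimizes $K_{Q^\star}$.** For $G=G_{\lambda,b}$ and $t,s\in[0,1]$, let

$$J(t,s)=(1-t)\,G(c-cs)+t\,G(c+(1-c)s).$$

Let $a_G(t)$ be the smallest minimizer in $s$. The coefficient of $t$ in $J$ is nonnegative and nondecreasing in $s$. Thus $J$ is nondecreasing in $t$, and $a_G$ is nonincreasing. Jensen's inequality gives

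$$J(1/2,s)\ge G(c+(1/2-c)s)\ge J(1/2,0),$$

so $a_G$ is admissible.

By Lemma A.3, any rule $f$ is dominated by a rule $s\mathbf e_j$. Under $Q^\star$, the conditional expectation of $G(\ell_c(f(X),Y))$ is therefore at least

$$J(1-\eta_j^\star,s)\ge J(L^\star,a_G(L^\star)).$$

The rule $f^{a_G}$ attains the right side. Taking expectations and the infimum over $G$ in (9) gives $K_{Q^\star}(f)\ge\inf_aK_{Q^\star}(f^a)$.

By Helly's selection theorem, a minimizing sequence of admissible functions has a pointwise convergent subsequence, whose limit is admissible. As a supremum of expectations, $K_{Q^\star}$ is lower semicontinuous under bounded pointwise convergence. The infimum is thus attained.

**Step 2: $K_P(f^a)\le K_{Q^\star}(f^a)$ for every $P\in\mathcal P$ and admissible $a$.** Call $A$ *tight* if $Q^\star(A)=v(A)$. Increasing limits of tight sets are tight, by continuity of $v$. Decreasing limits are tight, because $v(\bigcap_n A_n)\le\lim_n v(A_n)=Q^\star(\bigcap_n A_n)$.

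Every strict superlevel set of the loss of $f^a$ is $S^{\mathsf c}$ or $\sigma S$, where $S=\{(x,h^\star(x)):L^\star(x)\in I\}$ and $I$ is a possibly empty initial interval of $[0,1/2)$. All these sets are tight, by (8) and monotone limits. The loss is therefore stochastically largest under $Q^\star$, and (9) gives the claim.

For the minimizer $f^a$ of Step 1 and any rule $f$, we conclude that

$$\sup_{P\in\mathcal P}K_P(f^a)=K_{Q^\star}(f^a)\le K_{Q^\star}(f)\le\sup_{P\in\mathcal P}K_P(f).\qquad∎$$

## C Proof of Theorem 4.1

Condition 1 clearly implies condition 2.

### Condition 3 implies condition 1

For a label $j$ and $t\in[0,1/2]$, define

$$w^{j,t}_y=b+\sum_k\beta_k\,\ell_{c_k}(1_{t<c_k}\mathbf e_j,\,y).$$

We claim that $w^{j,t}\in\mathcal A$. Choose $t'\in(t,2/3)$ with no $c_k$ in $(t,t']$. Let $p$ put mass $1-t'$ on $j$ and divide the rest equally. As $N\ge3$, the label $j$ is the unique most probable one. By (2), $H(q)=q\cdot w^{j,t}$ for all $q$ near the interior point $p$. Any action that is optimal at $p$ must therefore equal $w^{j,t}$.

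It follows that $x\mapsto b\mathbf 1+\sum_k\beta_k\ell_{c_k}(f^\star_{c_k}(x),\cdot)$ is a deterministic rule for $\mathcal A$. By Theorem 3.1, its worst-case risk is $b+\sum_k\beta_kH_{c_k}(Q^\star)$. This is the Bayes risk of $\mathcal A$ under $Q^\star$, so the rule is minimax.

### Condition 2 implies condition 3

For a strictly positive probability vector $p$, let $\Phi(p)$ be the face of $\operatorname{conv}\mathcal A$ on which $p\cdot w=H(p)$. Let $V(p)\subseteq p^\perp$ be the span of the differences of its points.

**Step 1: monotone rounding.** Fix $w^1,\dots,w^n\in\Phi(p)$, and consider the polytope

$$\mathcal M=\{(a^1,\dots,a^n)\in\Phi(p)^n:\ a^i_y\le a^k_y\text{ whenever }w^i_y\le w^k_y\}.$$

We show that all its vertices lie in $\mathcal A^n$. Put $\mu=\min_yp_y/(2n)$. On $(\operatorname{conv}\mathcal A)^n$, define

$$J(a)=\sum_ip\cdot a^i+\mu\sum_{y}\ \sum_{i\ne k:\ w^i_y\le w^k_y}[a^i_y-a^k_y]_+.$$

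Then $J\ge nH(p)$, with equality exactly on $\mathcal M$.

Given a vertex $\bar a$ of $\mathcal M$, choose a linear functional $\xi$ whose unique minimizer on $\mathcal M$ is $\bar a$. For small $\kappa>0$, the point $\bar a$ is the unique minimizer of $J+\kappa\xi$. To see this, subdivide the domain into finitely many polytopes on which $J$ is affine. Their vertices outside $\mathcal M$ remain nonoptimal for small $\kappa$.

Now substitute $[a^i_y-a^k_y]_+=\max\{a^i_y,a^k_y\}-a^k_y$. For small $\kappa$, this expresses $J+\kappa\xi$ as a positive combination of terms $a^i_y$ and $\max\{a^i_y,a^k_y\}$. After normalization, it is the worst-case risk for a perturbation set on $\{1,\dots,n\}$. Condition 2 forces $\bar a\in\mathcal A^n$.

Since $(w^1,\dots,w^n)\in\mathcal M$, there is a random element of $\mathcal M\cap\mathcal A^n$ with mean $(w^1,\dots,w^n)$. Equivalently, there are random nondecreasing functions $g_y:\mathbb R\to\mathbb R$, each with fewer than $|\mathcal A|$ jumps, such that $g(w)=(g_y(w_y))_y$ satisfies

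$$g(w^i)\in\mathcal A\cap\Phi(p),\qquad \mathbb E\,g(w^i)=w^i. \tag{10}$$

**Step 2: $V(p)$ has a basis of vectors with pairwise disjoint supports.** We may assume $D=\dim V(p)\ge2$. View the coordinates as linear functionals on $V(p)$. Discard those that vanish, and group the others into classes of proportional functionals. For each class, the vectors of $V(p)$ supported on it form a space of dimension at most one. Let $V'$ be the sum of these spaces. We must show that $V'=V(p)$.

Otherwise, choose $d\in V(p)$ and a linear functional $\xi$ with $\xi(d)=1$ and $\xi(V')=0$. Fix a closed ball in the relative interior of $\Phi(p)$. For small $\epsilon>0$, let $\mathcal G$ be a cubic grid of mesh $\epsilon$ in this ball, so that $\mathcal G$ has order $\epsilon^{-D}$ points. Apply (10) to $\mathcal G\cup(\mathcal G+\epsilon d)$ to get

$$\epsilon=\mathbb E\,\frac1{|\mathcal G|}\sum_{w\in\mathcal G}\xi\big(g(w+\epsilon d)-g(w)\big). \tag{11}$$

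Each difference in (11) is bounded and belongs to $V(p)$. Its summand vanishes unless it has nonzero coordinates $y,y'$ in different classes. In that case, $w_y$ lies within $\epsilon\|d\|_\infty$ of a jump of $g_y$, and likewise for $y'$.

The functionals $y$ and $y'$ are linearly independent on $V(p)$. For each pair of jumps, these two conditions therefore hold at $O(\epsilon^{2-D})$ grid points, uniformly in the positions of the jumps. There are at most $(N|\mathcal A|)^2$ pairs of jumps. The right side of (11) is thus $O(\epsilon^2)$, a contradiction for small $\epsilon$.

Each of the resulting basis vectors is orthogonal to $p>0$, so it has entries of both signs.

**Step 3: certain edges are optimal on a whole hyperplane.** Suppose $\Phi(p)$ is an edge $E$ with direction $\nu$. Assume that either $N=3$, or $\nu$ has one negative entry and $N-1$ positive entries. We claim that $\Phi(q)=E$ for every strictly positive probability vector $q\perp\nu$.

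Suppose first that $\Phi(q)\supseteq E$, and take the basis of $V(q)$ from Step 2. If $N=3$, there is room for only one basis vector. In the other case, $\nu$ has full support, so every basis vector occurs in its expansion. Each contributes a negative entry, so again there is only one. Hence $\Phi(q)=E$.

Among strictly positive $q\perp\nu$, the condition $\Phi(q)\supseteq E$ is closed. The condition $\Phi(q)=E$ is open, as it consists of finitely many strict inequalities. The two conditions coincide and hold at $p$. The claim follows by connectedness.

**Step 4: the Bayes risk along a symmetric segment.** If $p_i=p_j=p_k$ for three distinct labels, then every $w\in\Phi(p)$ has $w_i=w_j$. Otherwise, symmetry puts both $\mathbf e_i-\mathbf e_j$ and $\mathbf e_i-\mathbf e_k$ in $V(p)$. Each would have to be a multiple of a single basis vector from Step 2, but their supports overlap without being equal.

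Let

$$p^t=\Big(1-t,\ \frac t{N-1},\dots,\frac t{N-1}\Big),\qquad 0\le t\le t_0=1-\frac1N.$$

At the uniform vector $p^{t_0}$, the face $\Phi(p^{t_0})$ must be a single constant vector $b_0\mathbf 1$.

For $t>0$, every $w\in\Phi(p^t)$ satisfies $w_2=\dots=w_N$. When $N\ge4$, this follows from the three-label observation. When $N=3$, a failure would make $\Phi(p^t)$ an edge with direction $\mathbf e_2-\mathbf e_3$. Step 3 would then make $\Phi(p^{t_0})$ an edge, which it is not.

Consequently, $V(p^t)$ is either zero or spanned by $\nu^t=(-t,1-t,\dots,1-t)$. A probability vector $q$ is orthogonal to $\nu^t$ exactly when $q_1=1-t$.

The function $t\mapsto H(p^t)$ is concave, piecewise linear, and constant near $t_0$. Writing its kinks as $0<c_1<\dots<c_r<t_0$, we obtain

$$H(p^t)=b+\sum_k\beta_k\min\{c_k,t\},\qquad\beta_k>0.$$

At a kink, $V(p^{c_k})\ne0$. By Step 3, $\Phi(q)=\Phi(p^{c_k})$ for every strictly positive $q$ in the slice $\{q_1=1-c_k\}$.

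If $c_k>1/2$, this slice contains a strictly positive $q$ with $q_1=q_2$. The line spanned by $\nu^{c_k}$ would then be invariant under exchanging the first two coordinates. This is false for $N\ge3$. Hence every $c_k\le1/2$.

**Step 5: extension to the simplex.** Set $c_0=0$, whose slice is the point $\mathbf e_1$. The set of probability vectors at which a given action is optimal is closed and convex.

An action that is optimal at some $p^t$ with $c_{k-1}<t<c_k$ is also optimal at both endpoints of that segment. By Step 4, it is optimal on both corresponding slices, and hence on the slab between them. Its last $N-1$ coordinates agree, so $H(q)=H(p^{1-q_1})$ on that slab. By symmetry, (2) holds whenever $\max_yq_y\ge1-c_r$.

Finally, $b_0\mathbf 1$ is optimal at $p^{c_r}$, and hence on each slice $\{q_y=1-c_r\}$. Every vertex of the polytope $\{\max_yq_y\le1-c_r\}$ lies on such a slice. Thus $H=b_0=b+\sum_k\beta_kc_k$ on this polytope, which completes (2). ∎

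## D Proof of Proposition 4.2

Use inputs $x_0,x_1,x_2$ and labels $1,2,3$. For $k=1,2$, put mass $(1-c)/2$ with label $k$ at $x_k$, and allow it to move to $x_0$. Also put immovable mass $c/4$ at $x_k$ for each of the other two labels.

Since $c<2/3$, label $k$ is uniquely most probable at $x_k$ before any movement, with conditional error $c$. The unperturbed distribution $Q^0$ therefore has $H_c(Q^0)=H_{c'}(Q^0)=c$.

If total mass $\mu>0$ is moved, only two labels occur at $x_0$, so $H_c\le c(1-\mu)+\mu/2<c$. Thus $Q^0$ is the only least favourable distribution at $c$.

Now move a small mass $\theta>0$ from each of $x_1$ and $x_2$. At cost $c'$, each of these inputs contributes $\min\{c/2,\,c'(1/2-\theta)\}=c/2$ to the Bayes risk, and $x_0$ contributes $\theta$. Hence $H_{c'}=c+\theta$, and $Q^0$ is not least favourable at $c'$. ∎

## E Proof of Theorem 5.2

Let $L_h=L^\star$ where $h=h^\star$, and $L_h=1$ elsewhere. Fix $c$, and put $U=S_c^{\mathsf c}$, $W=\sigma S_c\subseteq U$ and $E=\{(x,y):y\ne h(x)\}$. The proposed rule corresponds to $T=S_c\setminus E$, for which $T^{\mathsf c}=U\cup E$ and $\sigma T\subseteq W\cap E$.

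The classifier that follows $f^\star_c$ where it predicts, and follows $h$ elsewhere, has error set $E'=W\cup(U\cap E)$. Submodularity gives

$$v(U\cup E)+v(U\cap E)\le v(U)+v(E),$$

$$v(E')+v(W\cap E)\le v(W)+v(U\cap E).$$

Adding these and using $v(E)-v(E')\le\Delta(h)$, we get

$$v(T^{\mathsf c})+v(\sigma T)\le v(U)+v(W)+\Delta(h).$$

Also $v(\sigma T)\le v(W)$. By (4), $F_c(T)\le F_c(S_c)+c\,\Delta(h)$. ∎

## F Proof of Theorem 5.3

For a set $C$ of vertices, let $S(C)=\bigcup_{i\in C}B_i\times\{y_i\}$. Then $v(\sigma S(C))=\omega(\mathcal N(C))$ and $v(S(C)^{\mathsf c})\le\omega(C^{\mathsf c})$, so $F_c(S(C))\le\Psi_c(C)$.

Conversely, given $S$, let $C=\{i:B_i\times\{y_i\}\subseteq S\}$. Then $v(S^{\mathsf c})=\omega(C^{\mathsf c})$ and $S(C)\subseteq S$, so $\Psi_c(C)\le F_c(S)$.

These two maps send independent sets to single-valued sets and conversely.

**Part 1.** By (8), $\bar R_c^\star=m(c)=\min_C\Psi_c(C)$. The argument for (5) applies to $\Psi_c$. It shows that smallest minimizers exist and increase with $c$.

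For $C^\circ=C\setminus\mathcal N(C)$, we have $\mathcal N(C^\circ)\subseteq\mathcal N(C)\setminus C$. Therefore

$$\Psi_c(C^\circ)\le\Psi_c(C)-(1-2c)\,\omega(C\cap\mathcal N(C)).$$

The smallest minimizer $C_c$ is thus independent, and $S(C_c)$ is a minimax rule.

Build a network with two copies $i,i'$ of each vertex. Use arcs from the source to $i$ with capacity $c\omega_i$, from $i'$ to the sink with capacity $(1-c)\omega_i$, and from $i$ to $k'$ with infinite capacity whenever $i$ and $k$ conflict. The cheapest cut whose first-copy vertices on the source side form $C$ has value $\Psi_c(C)$. Source capacities increase linearly in $c$, and sink capacities decrease linearly. For such networks, the algorithm of [10] finds all breakpoints and the nested minimum cuts in polynomial time.

**Part 2.** The best deterministic risk is the minimum of $\Psi_c$ over independent sets.

Maximum independent set is NP-hard on graphs given with a proper 3-colouring. Indeed, subdividing every edge of a graph twice gives such a colouring and raises the independence number by the original number of edges [20].

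Take such a coloured graph, with vertex set $V$. Attach to each vertex a new leaf of a different colour. Choose a rational $\theta>0$ with $(1-c)(1+\theta)<c$. Give the vertices in $V$ weight $1+\theta$ and the new leaves weight $1$, and normalize.

If an independent set contains neither a vertex nor its leaf, adding the leaf strictly decreases $\Psi_c$. An optimal $C$ therefore contains exactly one member of each pair. For such sets, $\mathcal N(C)=C^{\mathsf c}$ and $\Psi_c(C)=1-\omega(C)$, where $\omega(C)$ is proportional to $|V|+\theta|C\cap V|$. Minimizing $\Psi_c$ thus solves maximum independent set on $V$.

To realize the enlarged graph as a conflict graph, use colours as labels. Give $x_i$ one coordinate for each vertex $k$, equal to $0$ if $k=i$, to $1$ if $k$ is adjacent to $i$, and to $2$ otherwise. Adjacent vertices are at $\ell_\infty$ distance $1$, and other distinct pairs are at distance $2$. Closed balls of radius $1/2$ therefore meet exactly along edges. ∎

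## G Proof of Corollary 5.4

Compare the population and empirical laws of the pair (cell, label). Their expected total variation distance is at most $\sqrt{MN/(4n)}$. By McDiarmid's inequality, this distance is at most $\gamma$ with probability at least $1-\zeta$.

On that event, $P$ and the empirical distribution can be coupled so that, except with probability $\gamma$, the labels agree and the inputs are within $\delta$. Compose this coupling with a perturbation, in either direction. Writing $v_\varepsilon$ and $\hat v$ for the upper probabilities of $\mathcal P_\varepsilon$ and the sample perturbation set, we obtain

$$v_\varepsilon(A)\le\hat v(A)+\gamma\le v_{\varepsilon+2\delta}(A)+2\gamma\qquad\text{for every }A.$$

Substituting into $F_c$ and using (8) gives both risk inequalities.

For the limit, Theorem 3.1 gives $\bar R^\star_{c,r}=\max_{Q\in\mathcal P_r}H_c(Q)$. By compactness of couplings, the compact sets $\mathcal P_r$ decrease to $\mathcal P_\varepsilon$ as $r\downarrow\varepsilon$. The function $H_c$ is upper semicontinuous, since it is the infimum of the risks of continuous rules. The maxima therefore converge to $\bar R^\star_{c,\varepsilon}$. They are all 1-Lipschitz in $c$, so the convergence is uniform. ∎
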